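\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No Value-Regret Learning\\ in Zero-Sum Bandit Games with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a player that repeats an unknown zero-sum game for $T$ rounds against an arbitrary opponent. She has $K$ actions, never sees the opponent's action, and learns the cost of round $t$ only $d_t$ rounds later. Bistritz et al.\ (2022) showed that algorithms with no weighted-regret approach the value of the game in a weighted average, even under delays that force linear regret. We determine how far this can be improved for the cost that the player actually pays. First, the weights cannot be removed. In matching pennies with $d_t=\Theta(t\log t)$, every algorithm with no weighted-regret can be made to lose a fraction of the rounds that tends to one along a subsequence. A different algorithm secures the value with probability $1-\delta$ under any finite delays, and $\delta=0$ is impossible. Second, for delays bounded by $d\le T/K$, the minimax excess of the total cost over $T$ times the value is $\sqrt{KT}+d\sqrt K$, up to logarithmic factors and an additive polynomial in $K$. An example shows that some additive term is necessary. Hence delays of up to $\sqrt T$ rounds are essentially free, although they raise the optimal regret to order $T^{3/4}$. For arbitrary unknown delays with at most $\sigma$ samples missing at a time we prove the bound $\tilde O(K\sqrt T+\sigma\sqrt K)$, whose dependence on $T$ and $\sigma$ is optimal for every delay sequence.
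\end{abstract}

\section{Introduction}

Consider an agent that repeatedly competes with an opponent in a game whose costs she does not know. She sees only her own cost, and she sees it late. If she knew the game, she could play a minimax strategy and pay at most the value per round on average, with no need for feedback. We ask how much more she must pay because she has to learn the game from delayed feedback. We call this excess the value-regret.

The usual way to secure the value is to run a no-regret algorithm, since the value-regret is at most the regret. Delays make this route expensive. With $K$ actions, $T$ rounds and a constant delay $d$, the optimal regret is of order $\sqrt{KT}+\sqrt{dT\log K}$, and it is linear once the delay $d_t$ of round $t$ is proportional to $t$. For such large delays, \citet{bistritz} introduced the no weighted-regret property and showed that EXP3 has it even for $d_t=O(t\log t)$. This property keeps a \emph{weighted} average of the cost asymptotically below the value, which suffices to approximate an equilibrium in a simulation. A deployed agent, however, pays the unweighted cost.

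Our first main contribution shows that the weights are essential for every algorithm with no weighted-regret. Under linear delays, any such algorithm can be exploited infinitely often in matching pennies. Under superlinear delays, its average cost comes arbitrarily close to the worst possible. Nevertheless, the value can be secured under any finite delays by an algorithm that does not try to minimize regret.

Our second main contribution is the minimax rate of the value-regret. For delays bounded by $d\le T/K$ we prove a lower bound of $\Omega(\sqrt{KT}+d\sqrt K)$ and an upper bound of $\tilde O(\sqrt{KT}+d\sqrt K+K^{9/2})$. Thus the delay term does not grow polynomially with $T$, although the opponent is adaptive and may have any number of actions. The reason is that each time the opponent pushes the cost above the value, he reveals a constraint on the minimax strategy. The difficulty is to use these constraints without paying more than $\sqrt{KT}$ for the noise of bandit feedback.

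Our third main contribution treats arbitrary unknown delays. For any fixed $K\ge4$ and every delay sequence, the minimax value-regret is $\tilde\Theta(\sqrt T+\sigma)$, where $\sigma$ is the largest number of samples that are missing simultaneously. The sum of delays, which appears in the regret bounds, plays no role.

\subsection{Previous Work}

Securing the value of an unknown game from one's own payoffs goes back to \citet{banos} and \citet{megiddo}, and \citet{auer} obtained the rate $\tilde O(\sqrt{KT})$. The value-regret, also called Nash regret, is studied by \citet{odonoghue}, \citet{maiti} and \citet{zhang}, and a pure-strategy version by \citet{ito26}. These works have no delays.

For adversarial bandits with delays, \citet{cesa19} treated constant delays, and \citet{thune} and \citet{bistritz} treated arbitrary delays with sum $D$. \citet{zimmert} obtained the regret $O(\sqrt{KT}+\sqrt{D\log K})$ and a refinement that skips long delays. \citet{masoudian} proved a matching lower bound for non-increasing delays. As far as we know, the only previous bounds on the value-regret under delays are those implied by regret bounds.

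Additive delay terms are known when the environment is benign. \citet{joulani} proved them for stochastic bandits. \citet{esposito} obtained $O(\sigma)$ regret in zero-sum games with gradient feedback when \emph{both} players run their algorithm. Against an arbitrary opponent their guarantee is $O(\sqrt{T+D})$. We obtain an additive term against an arbitrary opponent, from bandit feedback, with the value as the benchmark.

We borrow several techniques. Interleaved copies and block lower bounds are due to \citet{weinberger}. Theorem~\ref{thm:secure} uses the cutting-plane method of \citet{kelley}. Following the centroid of a strongly log-concave measure to limit movement is an idea of \citet{bubeck} for chasing nested convex bodies. Continuous exponential weights were applied to delayed bandits by \citet{ito20}. Algorithm~\ref{alg:tested} also uses the confidence bonus of \citet{auer}, the second-order correction of \citet{cesa07}, and the cumulative sum test of \citet{page}. The new step is a way to keep a non-convex, noise-corrected penalty bounded by means of convex cuts.

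\subsection{Outline}

Section~\ref{sec:problem} defines the problem, summarizes the results and gives the lower bounds. Section~\ref{sec:large} studies delays that force linear regret. Section~\ref{sec:search} reduces the problem to one with a known target cost. Sections~\ref{sec:centroid} and~\ref{sec:tested} solve that problem for arbitrary and for bounded delays, and Section~\ref{sec:conclusions} concludes. The two longest proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

A game is a compact set $\mathcal B\subset[0,1]^K$ of cost vectors, or columns, one for each action of the opponent. The player knows only $K\ge2$. In round $t$ the opponent picks $l_t\in\mathcal B$, and simultaneously the player picks a row $a_t\in\{1,\dots,K\}$. The opponent may randomize. He is adaptive if he uses $a_1,\dots,a_{t-1}$, and oblivious otherwise. All our upper bounds hold against adaptive opponents.

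As in \citet{bistritz}, the player receives the time-stamped cost $l_t(a_t)$ at the beginning of round $t+d_t$, and the delays $d_t\ge1$ are fixed in advance. The samples that are missing in round $t$ form the set $\M_t=\{s\le t\mid s+d_s>t\}$. For a horizon $T\ge K$, define
\[
\sigma=\max_{t\le T}|\M_t|,\qquad d=\max_{t\le T}\min\{d_t,T-t+1\},\qquad D=\sum_{t=1}^T\min\{d_t,T-t+1\},
\]
so that $\sigma\le\min\{d,\sqrt{2D}\}$. We write $L=20\log T$, and $\tilde O$ hides powers of $L$. The simplex of mixed actions is $\Delta^K$.

\begin{defn}
The value of the game is $v=\min_{x\in\Delta^K}\max_{l\in\mathcal B}\ip lx$, and $x^*$ denotes a minimizer. The value-regret is $V(T)=\sum_{t=1}^Tl_t(a_t)-Tv$.
\end{defn}

When $a_t$ is drawn from a mixed action $p$ with positive entries, we use the estimator
\begin{equation}\label{eq:est}
\hat l_t(i)=1-\frac{(1-l_t(a_t))1_{\{a_t=i\}}}{p(i)},\qquad \xi_t=\hat l_t-l_t.
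\end{equation}
It satisfies $\ip{\hat l_t}{p}=l_t(a_t)$. Given the past and $l_t$, the error $\xi_t(i)$ has mean zero and variance at most $1/p(i)$, and it lies in $[-1/p(i),1]$.

\subsection{Results and Contribution}

Table~\ref{tab} compares our bounds with those that follow from the regret. For example, if $K$ is fixed and $d_t=\lceil t^\alpha\rceil$ with $0<\alpha<1$, the regret bound is of order $T^{(1+\alpha)/2}$, while the minimax value-regret is $\tilde\Theta(T^{\max\{1/2,\alpha\}})$.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Delays bounded by $d\le T/K$ & Any given delay sequence\\
\hline
Regret \citep{zimmert} & $O(\sqrt{KT}+\sqrt{dT\log K})$ & $O(\sqrt{KT}+\sqrt{D\log K})$\\
\hline
Value-regret, upper bound & $\tilde O(\sqrt{KT}+d\sqrt K+K^{9/2})$ & $\tilde O(K\sqrt T+\sigma\sqrt K)$\\
 & Theorem~\ref{thm:tested} & Theorem~\ref{thm:centroid}\\
\hline
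Value-regret, lower bound & $\Omega(\sqrt{KT}+d\sqrt K)$ & $\Omega(\sqrt{KT}+\sigma)$\\
 & Proposition~\ref{prop:lower} & Proposition~\ref{prop:lower}\\
\hline
\end{tabular}
\caption{Expected regret and value-regret. The upper bounds require no knowledge of $T$ or of the delays.}\label{tab}
\end{table}

The lower bounds hold even if the player knows the delays.

\begin{prop}\label{prop:lower}
Let $T\ge K\ge4$. For every delay sequence and every algorithm there are a finite game and an oblivious opponent such that $\E\{V(T)\}=\Omega(\sqrt{KT}+\sigma)$. If $d_t=d\le T$ for all $t$, the same holds with $\Omega(\sqrt{KT}+\min\{d\sqrt K,\sqrt{dT}\})$.
\end{prop}

\begin{proof}
It suffices to obtain each term in some game. For the first term, form $k=\lfloor K/2\rfloor$ disjoint pairs of rows. Game $i$ consists of all columns in $\{0,1\}^K$ whose two entries in pair $i$ sum to one, so $v\le\frac12$. In each round the opponent fills pair $i$ uniformly at random. He draws the other entries as independent Bernoulli variables with mean $\frac12+\varepsilon$, where $\varepsilon=\sqrt{k/(32T)}$.

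Let $n_i$ count the plays in pair $i$, and let $\E_0$ refer to the process in which all entries have mean $\frac12+\varepsilon$. Choose $i$ with $\E_0\{n_i\}\le T/k$. The Kullback--Leibler divergence between the observations in this process and in game $i$ is at most $4\varepsilon^2T/k$. By Pinsker's inequality, in game $i$ we have $\E\{n_i\}\le T/k+T/4\le3T/4$. Hence $\E\{V(T)\}\ge\varepsilon T/4$.

For the delay terms, let $k\le K/2$ be a power of two and let $H$ be a $k\times k$ Hadamard matrix. Let $I_1,\dots,I_k$ be disjoint sets of rounds, each contained in some $\M_t$. Draw independent uniform signs $s_1,\dots,s_k$, and label $2k$ of the rows by $(a,\pm)$ with $a\le k$. In the rounds of $I_j$, row $(a,\pm)$ costs $(1\pm s_jH_{ja})/2$ and any other row costs $1$. In all remaining rounds every row costs $v_0=\frac12-\frac1{2\sqrt k}$. The game consists of these $k+1$ columns.

The vector $z=-k^{-3/2}H^\top s$ satisfies $\|z\|_1\le\sqrt k\|z\|_2=1$ and $Hz=-s/\sqrt k$. Therefore there is a mixed action $x$ on the labeled rows with $x(a,+)-x(a,-)=z(a)$. It costs $v_0$ in every column, so $v\le v_0$. The actions in $I_j$ are all taken before any feedback from $I_j$ arrives. They are thus independent of $s_j$ and cost at least $\frac12$ in expectation. So for some choice of the signs,
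\[
\E\{V(T)\}\ge\frac1{2\sqrt k}\sum_{j=1}^k|I_j|.
\]
Taking $k=1$ and the largest $\M_t$ gives $\sigma/2$. For a constant delay, take blocks of $d$ consecutive rounds and the largest power of two $k\le\min\{K/2,T/d\}$.
\end{proof}

The next example shows that the additive term in the upper bound cannot simply be deleted. We do not claim that its exponent $9/2$ is optimal.

\begin{prop}\label{prop:extra}
For infinitely many $K$ there are a constant delay $d$ and a horizon $Kd\le T\le K^3$ such that every algorithm has $\E\{V(T)\}=\Omega\big(K^{1/18}(\sqrt{KT}+d\sqrt K)\big)$ for some game and adaptive opponent.
\end{prop}

\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

\section{Zero-Sum Games with Large Delays}\label{sec:large}

In this section the delay sequence is infinite, and we let
\[
\rho=\liminf_{T\to\infty}\frac{|\M_T|}T,\qquad \bar l_T=\frac1T\sum_{t=1}^Tl_t(a_t).
\]
For example, $\rho=\frac12$ if $d_t=t$, and $\rho=1$ if $d_t/t\to\infty$. When $\rho>0$, the proof of Proposition~\ref{prop:lower} rules out any rate that is uniform over the opponents. One may still hope that $\limsup_T\bar l_T\le v$ against each opponent.

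\subsection{No Weighted-Regret Does Not Secure the Value}

\begin{defn}[\citealp{bistritz}]
Let $\{\eta_t\}$ be positive and non-increasing with $\sum_t\eta_t=\infty$. An algorithm has no weighted-regret with respect to $\{d_t\}$ and $\{\eta_t\}$ if, against every opponent,
\[
\E\Big\{\sum_{t=1}^T\eta_tl_t(a_t)-\min_i\sum_{t=1}^T\eta_tl_t(i)\Big\}\le o\Big(\sum_{t=1}^T\eta_t\Big).
\]
\end{defn}

Matching pennies has the columns $(1,0)$ and $(0,1)$, and $v=\frac12$. An algorithm with no weighted-regret must eventually commit to the better row, however small its advantage is. The opponent can therefore obtain this commitment almost for free.

\begin{thm}\label{thm:exploit}
Suppose that an algorithm has no weighted-regret with respect to $\{d_t\}$ and some weight sequence. Then there is an oblivious opponent in matching pennies against whom, almost surely,
\[
\limsup_{T\to\infty}\bar l_T\ge\frac{1+\rho}2.
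\]
\end{thm}

\begin{proof}
The opponent plays $(1,0)$ with probability $\theta_t$, independently across rounds. We construct $\{\theta_t\}$ in stages, starting from $T_0=0$. Given $\theta_1,\dots,\theta_{T_{k-1}}$, continue provisionally with $\theta_t=\frac12-\frac1{2k}$ forever, and let $q_t$ be the resulting probability that $a_t=2$. In the continuation, row 2 is worse than row 1 by $1/k$ in expectation. So no weighted-regret gives $\sum_{t\le T}\eta_tq_t=o(\sum_{t\le T}\eta_t)$.

Suppose that $\sum_{t\le T}q_t\ge k^{-3}T$ for all large $T$. Since $\eta_t$ is non-increasing, summation by parts would give $\sum_{t\le T}\eta_tq_t\ge k^{-3}\sum_{t\le T}\eta_t-O(1)$, a contradiction. Hence there is $T_k\ge k(T_{k-1}+1)$ with $\sum_{t\le T_k}q_t\le k^{-3}T_k$. For $T_{k-1}<t\le T_k$, set $\theta_t=1$ if $t\in\M_{T_k}$ and keep the provisional value otherwise. The modified rounds report after round $T_k$, so the law of $a_1,\dots,a_{T_k}$ is unchanged.

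By Markov's inequality and the Borel--Cantelli lemma, almost surely row 2 is played at most $T_k/k$ times up to round $T_k$, for all large $k$. The conditional expected costs of these $T_k$ rounds then sum to at least $T_k/2+|\M_{T_k}|/2-O(T_k/k)$. The strong law for bounded martingale differences completes the proof.
\end{proof}

The proof also applies to a player who knows the game and observes entire columns.

\subsection{Securing the Value with Arbitrary Finite Delays}

The remedy is never to forget a column that the opponent has shown he can play. A wrong estimate is then also remembered forever, and the second part of the next theorem shows that this risk is unavoidable.

\begin{thm}\label{thm:secure}
\begin{enumerate}
\item For every $0<\delta<1$ there is an algorithm such that for every game, every opponent and every sequence of finite delays, $\limsup_T\bar l_T\le v$ with probability at least $1-\delta$.
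\item For any delay sequence with $\rho>0$, no algorithm achieves this with probability one in all games with three rows and at most three columns.
\end{enumerate}
\end{thm}

\begin{proof}
For part 1, split time into blocks of lengths $n_j=\lceil2K^2j^4\log(4Kj^2/\delta)\rceil$. Let $g_j$ be the average of $\hat l_t$ over block $j$, and let $\varphi_j(x)=\ip{g_j}x-1/j$. Let $F_j$ be the maximum of $0$ and of all $\varphi_k$ whose blocks are fully received when block $j$ starts. In block $j$, play $p_j=(1-1/j)x_j+\mathbf 1/(jK)$, where $x_j$ minimizes $F_j$ over $\Delta^K$.

In block $j$ we have $|\xi_t(i)|\le Kj$. By Azuma's inequality and a union bound, with probability at least $1-\delta$ every $g_j$ is within $1/j$ of the average column of its block in each coordinate. On this event $\|g_j\|_\infty\le2$ and $F_j(x_j)\le F_j(x^*)\le v$ for all $j$. Since all delays are finite, $F_j$ increases to the Lipschitz function $F=\max\{0,\sup_k\varphi_k\}$. By Dini's theorem the convergence is uniform. The average cost in block $j$ is
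\[
\ip{g_j}{p_j}\le\varphi_j(x_j)+\frac5j\le F(x_j)+\frac5j\le v+\|F-F_j\|_\infty+\frac5j=v+o(1).
\]
Since $n_j=o(\sum_{k<j}n_k)$, an unfinished block does not affect the limit.

For part 2, let $\kappa=\frac12+\frac\rho4$. The first game has the columns $(1,0,\kappa)$ and $(0,1,\kappa)$, and its value is $\frac12$. The second game also has the column $(1,1,\kappa)$, and its value is $\kappa$. Suppose that the algorithm secures the value almost surely in the first game against a fair coin. Then the frequency of row 3 tends to zero almost surely.

Now replace the coin by the third column in a finite set of $n$ rounds. The likelihood ratio of the player's history with respect to the fair coin is at most $2^n$. So the frequency of row 3 still tends to zero, almost surely and in expectation. We can therefore repeat the construction of Theorem~\ref{thm:exploit}. Choose $T_k\ge k(T_{k-1}+1)$ at which the expected frequency is at most $k^{-3}$, and use the third column in the rounds of $\M_{T_k}$ that follow $T_{k-1}$. In the second game this gives $\limsup_T\bar l_T\ge\frac{1+\rho}2>\kappa$ almost surely.
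\end{proof}

If both players of a finite game use the algorithm of part 1, each with her own delays, then the unweighted average cost converges to $v$ with probability at least $1-2\delta$.

\section{Target Search for an Unknown Value}\label{sec:search}

We now turn to rates. Our algorithms are easier to design when they are given a cost that is known to be achievable. This section removes that assumption.

\begin{defn}
An algorithm that receives a target $c\ge0$ has slack $B$ if the following holds whenever $c\ge v+1/T$. With probability at least $1-T^{-2}$, we have $\sum_{s\le t}(l_s(a_s)-c)\le B$ for all $t\le T$.
\end{defn}

The requirement is trivial for $c\ge1$, so the next two sections assume $c<1$. If an algorithm becomes undefined, for example because its target is too low, it plays uniformly from then on.

\begin{algorithm}[H]
\caption{Target Search Wrapper}\label{alg:search}
\textbf{Initialization:} Choose an algorithm with integer slack $B\ge\sigma$. Set $\underline v=0$ and the level $k=0$.

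\textbf{For each stage do}
\begin{enumerate}
\item Run a fresh copy of the algorithm with target $c=\underline v+2^{-k}$ for $2^kB$ rounds. Ignore samples from earlier stages.
\item Before each round, sum $l_s(a_s)-c$ over the received samples of the stage. If the sum exceeds $2B$, the stage \emph{fails}: end it, and set $\underline v\leftarrow c$ and $k\leftarrow k-1$.
\item If the stage is completed without failing, set $k\leftarrow k+1$.
\end{enumerate}
\textbf{End}
\end{algorithm}

\begin{thm}\label{thm:search}
Suppose that an algorithm has slack $B\ge\sigma$ for all delay sequences that obey a given bound on $\sigma$ or on $d$. Then for these sequences Algorithm~\ref{alg:search} satisfies $\E\{V(t)\}=O(B\log T)$ for all $t\le T$.
\end{thm}

\begin{proof}
A stage at level $0$ has $c\ge1$ and cannot fail, so $k\ge0$ throughout. Let $v'=v+1/T$ and $g=v'-\underline v$. There are at most $T$ stages, so with probability at least $1-1/T$ every stage with $c\ge v'$ respects its slack. We argue on this event. Its complement and the difference between $v'$ and $v$ add at most $2$ to $\E\{V(t)\}$.

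At most $\sigma\le B$ samples are missing at any time. Hence the sum of $l_s(a_s)-c$ over all rounds of a stage is at most $3B$, and it exceeds $B$ if the stage fails. A failure at level $k$ therefore implies $c<v'$, that is, $g>2^{-k}$. So $g$ is positive and non-increasing. A stage of length $n\le2^kB$ satisfies
\begin{equation}\label{eq:stage}
\sum_s(l_s(a_s)-v')\le3B+n2^{-k}-ng\le4B-ng.
\end{equation}

Pair each failure at level $k$ with the most recent completed stage at level $k-1$. These pairs are disjoint. Only the current stage and at most one stage per level are unpaired, and there are $O(\log T)$ levels. By \eqref{eq:stage}, a pair contributes at most $8B-2^{k-1}Bg$, where $g$ is taken just before the failure. This is positive only if $2^{-k}>g/16$, in which case the failure multiplies $g$ by at most $15/16$. Initially $g\le2$, and any failure requires $g>2^{-k}\ge1/(2T)$. Hence only $O(\log T)$ pairs have a positive contribution.
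\end{proof}

If $T$ and the delay bound are unknown, we restart with a doubled guess whenever the current guess is violated. The player observes these violations, and their times depend only on the delays. There are $O(\log T)$ restarts, which cost at most one more logarithmic factor.

\section{The Centroid Algorithm for Arbitrary Delays}\label{sec:centroid}

Let $\mu$ be the probability measure on $\Delta^K$ with density proportional to $\exp(-K\sum_iu(i)\log u(i))$. We call a probability measure $\pi$ \emph{regular} if it has a log-concave density with respect to $\mu$. We write $\|X\|_\pi=(\E_\pi\{X^2\})^{1/2}$. The set of \emph{safe actions} is
\[
Q=\Big(1-\frac1T\Big)x^*+\frac1T\Delta^K.
\]
If $c\ge v+1/T$, then $\ip{l_t}u\le c$ for all $u\in Q$ and all $t$. The density of $\mu$ varies by a factor of at most $K^K$, so
\begin{equation}\label{eq:volume}
\mu(Q)\ge(KT)^{-K}\ge e^{-KL}.
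\end{equation}

\begin{lem}\label{lem:regular}
Let $\pi$ be regular with mean $x$, and let $X$ be an affine function on $\Delta^K$.
\begin{enumerate}
\item We have $\pi(X\ge X(x))\ge1/e$, and $\pi(|X|>s\|X\|_\pi)\le e^{1-s}$ for all $s\ge0$. If $X\ge0$, then $\|X\|_\pi\le\sqrt2X(x)$.
\item For every vector $g$, the variance of $\ip gu$ under $\pi$ is at most $\|g\|_\infty^2/K$.
\item If $\pi(C)=e^{-q}$, then the mean $x'$ of $\pi(\cdot\mid C)$ satisfies $\|x'-x\|_1\le\sqrt{2q/K}$.
\end{enumerate}
\end{lem}

\begin{proof}
The law of $X$ is log-concave, and part 1 lists standard properties of such laws \citep[Section 5]{lovasz}.

The inequality of \citet[Theorem 4.1]{brascamp} bounds the variance of a function $f$ under a density $e^{-U}$, with $U$ strictly convex, by $\E\{\ip{(\nabla^2U)^{-1}\nabla f}{\nabla f}\}$. Here $\nabla^2U\succeq K\operatorname{diag}(1/u(i))$ on the tangent space of the simplex, and a non-smooth log-concave factor is handled by approximation. The variance of $\ip gu$ is therefore at most $\sum_ix(i)g(i)^2/K$, which proves part 2.

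Exponential tilts of $\pi$ are regular. So for $\|g\|_\infty\le1$, part 2 bounds the second derivative of $\lambda\mapsto\log\E_\pi\{e^{\lambda\ip g{u-x}}\}$ by $1/K$, and this function is at most $\lambda^2/(2K)$. Jensen's inequality under $\pi(\cdot\mid C)$ gives $\lambda\ip g{x'-x}\le q+\lambda^2/(2K)$. Optimizing over $\lambda$ and $g$ proves part 3.
\end{proof}

\begin{algorithm}[H]
\caption{Centroid Algorithm with Target $c$}\label{alg:centroid}
\textbf{Initialization:} Set $P=\Delta^K$, $G\equiv0$ and $\gamma=L/\sqrt T$. Throughout, $x$ denotes the mean of $\mu(\cdot\mid P)$.

\textbf{For $t=1,\dots,T$ do}
\begin{enumerate}
\item Process the newly received samples $s$ one at a time, in increasing order:
\begin{enumerate}
\item Let $\tilde l_s(i)=l_s(a_s)1_{\{a_s=i\}}/(p_s(i)+\gamma)$, and update $G(u)\leftarrow G(u)+\ip{\tilde l_s}u-c$.
\item If $G(x)>\sqrt T$, make a cut: set $P\leftarrow P\cap\{u\mid G(u)\le\sqrt T\}$ and reset $G\equiv0$.
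\end{enumerate}
\item Draw $a_t$ from $p_t=x$.
\end{enumerate}
\textbf{End}
\end{algorithm}

\begin{lem}[Slack of the Centroid Algorithm]\label{lem:centroid}
Algorithm~\ref{alg:centroid} has slack $O(L(K\sqrt T+\sigma\sqrt K))$.
\end{lem}

\begin{proof}
By \citet[Lemma 1]{neu}, for a fixed set of rounds $A$ and a fixed row $i$, we have $\sum_{s\in A}(\tilde l_s(i)-l_s(i))\le L/\gamma=\sqrt T$ with probability at least $1-e^{-2L}$. The order of processing is determined by the delays. We apply this bound to every $i$, to every interval in this order, and to every set of played but unprocessed rounds that occurs just after a sample is processed. There are at most $2T^3$ such bounds, so all hold with probability at least $1-T^{-2}$.

On this event $G(u)\le\sqrt T$ for all $u\in Q$ at all times, so $Q\subset P$. Suppose that there are $J$ cuts, and that cut $j$ multiplies $\mu(P)$ by $e^{-q_j}$ and moves the mean from $x_j$ to $x_{j+1}$. Part 1 of Lemma~\ref{lem:regular} gives $q_j\ge\log\frac e{e-1}>\frac25$, and \eqref{eq:volume} gives $\sum_jq_j\le KL$. With part 3 of the lemma,
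\[
J\le\tfrac52KL,\qquad\sum_j\|x_{j+1}-x_j\|_1\le\sqrt{5/K}\sum_jq_j\le L\sqrt{5K}.
\]

Let $A$ be the set of samples that are processed by round $t$. For $s\in A$, let $x_{j(s)}$ be the mean at the moment when $s$ is added to $G$. Let $O_j$ be the set of played but unprocessed rounds at cut $j$, so $|O_j|\le\sigma$. Then
\begin{align*}
\sum_{s\le t}(l_s(a_s)-c)&\underset{(a)}{\le}\sigma+\gamma\sum_{s\in A}\|\tilde l_s\|_1+\sum_{s\in A}\big(\ip{\tilde l_s}{x_{j(s)}}-c\big)+\sum_{s\in A}\ip{\tilde l_s}{p_s-x_{j(s)}}\\
&\underset{(b)}{\le}\sigma+\gamma K(T+\sqrt T)+2\sqrt T(J+1)+(\sigma+\sqrt T)L\sqrt{5K},
\end{align*}
where (a) uses $l_s(a_s)=\ip{\tilde l_s}{p_s}+\gamma\|\tilde l_s\|_1$. The third term in (b) uses $G(x)\le\sqrt T+1/\gamma\le2\sqrt T$. The last term in (b) uses $p_s-x_{j(s)}=\sum_{j:s\in O_j}(x_j-x_{j+1})$, together with $\tilde l_s\ge0$ and $\sum_{s\in O_j}\tilde l_s(i)\le\sigma+\sqrt T$.
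\end{proof}

\begin{thm}\label{thm:centroid}
There is an algorithm that knows only $K$ and satisfies $\E\{V(T)\}=\tilde O(K\sqrt T+\sigma\sqrt K)$ for every game, opponent and delay sequence.
\end{thm}

\begin{proof}
Combine Lemma~\ref{lem:centroid} with Theorem~\ref{thm:search}, and double the guesses for $T$ and $\sigma$.
\end{proof}

\section{The Tested Exponential Weights Algorithm for Bounded Delays}\label{sec:tested}

The centroid algorithm pays $\sqrt T$ for each of its $\tilde O(K)$ cuts. To reach $\sqrt{KT}$ we instead run exponential weights over $\Delta^K$ on batches of $d$ rounds. By itself, this method pays in every batch for the variance of the batch cost across mixed actions, which leads to $\sqrt{dT}$. Penalizing each mixed action by the square of its excess cost in the batch cancels this variance. However, the plain square also penalizes $x^*$ for its estimation noise. Subtracting the noise makes the penalty non-convex, and then Lemma~\ref{lem:regular} no longer applies.

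We resolve this by writing the corrected penalty of $u$ as a sum of its excess costs, with non-negative weights that are computed from earlier rounds at a test point $z=u$. For a fixed $z$ this sum is affine in $u$, and safe actions keep it small for all $z$. So we can remove every $u$ that fails some test, which leaves a convex set. On this set the penalty lies in $[0,1]$, and the resulting measure is within a factor $e$ of a regular one.

We may assume $K\le d\le T$, by increasing $d$ to $K$ if needed. Divide the rounds into consecutive batches of length $d$, and serve the odd and the even batches by two separate copies of Algorithm~\ref{alg:tested}. Each copy then receives all the feedback of a batch before its next batch starts. The parameters are
\begin{equation}\label{eq:param}
r=L\sqrt{Kd},\qquad h=4Lr,\qquad\epsilon=d\sqrt{\frac KT},\qquad\frac1\eta=\sqrt{\frac{LT}K}+\frac{8Ld}{\sqrt K}+5hK\sqrt L.
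\end{equation}
We let $\eta_0=\eta-2h\eta^2$, which lies in $[\eta/2,\eta]$. We write $(s)_+=\max\{s,0\}$ and $\chi(s)=\min\{1,(\frac12+\frac s{2h})_+\}$.

\begin{algorithm}[H]
\caption{Tested Exponential Weights with Target $c$ (One Copy)}\label{alg:tested}
\textbf{Initialization:} Set $P_1=\Delta^K$, $W_1\equiv1$ and $N_1\equiv0$.

\textbf{For the batches $I_1,I_2,\dots$ of this copy do}
\begin{enumerate}
\item Let $\nu_j$ be the probability measure proportional to $W_j\mu$, and let $p_j$ be its mean. In every round of $I_j$, draw $a_t$ from $p_j$.
\item When the feedback has arrived, define for $u,z\in\Delta^K$ and $t\in I_j$, using \eqref{eq:est},
\begin{gather*}
y_t(u)=\ip{\hat l_t}u-c,\qquad S_j(u)=\sum_{t\in I_j}y_t(u),\\
\beta_j(u)=1+\frac1K\sum_i\frac{u(i)}{p_j(i)},\qquad w_t(z)=\chi\Big(\sum_{s\in I_j,\,s<t}y_s(z)\Big).
\end{gather*}
\item Update the tests and remove the actions that fail them:
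\begin{align*}
N_{j+1}(z,u)&=\Big(N_j(z,u)+4h\eta^2\sum_{t\in I_j}w_t(z)y_t(u)-\eta^2d\,\beta_j(u)\Big)_+,\\
P_{j+1}&=\{u\in P_j\mid N_{j+1}(z,u)\le1\text{ for all }z\in\Delta^K\}.
\end{align*}
\item Update the weights:
\begin{align*}
f_j(u)&=\eta_0\Big(S_j(u)+\big(|S_j(u)|-r\beta_j(u)\big)_+-\epsilon\beta_j(u)\Big),\\
W_{j+1}(u)&=1_{\{u\in P_{j+1}\}}\exp\Big(-\sum_{k\le j}f_k(u)-N_{j+1}(u,u)\Big).
\end{align*}
\end{enumerate}
\textbf{End}
\end{algorithm}

\begin{lem}[Slack of Tested Exponential Weights]\label{lem:tested}
Two interleaved copies of Algorithm~\ref{alg:tested} have slack
\[
O\big(L^{3/2}\sqrt{KT}+L^2d\sqrt K+L^{7/2}K^{5/2}\sqrt d\big).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:tested}.
\end{proof}

\begin{thm}\label{thm:tested}
There is an algorithm that knows only $K$ and satisfies
\[
\E\{V(T)\}=\tilde O\big(\sqrt{KT}+d\sqrt K+K^{9/2}\big)
\]
for every game, opponent and delay sequence. In particular, for $K\ge4$ and $T\ge\max\{Kd,K^8\}$, the minimax value-regret under delays bounded by $d$ is $\tilde\Theta(\sqrt{KT}+d\sqrt K)$.
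\end{thm}

\begin{proof}
Combine Lemma~\ref{lem:tested} with Theorem~\ref{thm:search}, double the guesses for $T$ and $d$, and use $K^{5/2}\sqrt d\le d\sqrt K+K^{9/2}$. The lower bound is Proposition~\ref{prop:lower}.
\end{proof}

If each delay is announced before the action is taken, as in \citet{thune}, then $d$ can be replaced by $\sigma$.

\begin{cor}
If $d_t$ is revealed at the beginning of round $t$, there is an algorithm with $\E\{V(T)\}=\tilde O(\sqrt{KT}+\sigma\sqrt K+K^{9/2})$.
\end{cor}

\begin{proof}
Run one copy of the algorithm of Theorem~\ref{thm:tested} for each class $\{t\mid2^k\le d_t<2^{k+1}\}$. Any $2^k$ consecutive rounds contain at most $\sigma$ members of class $k$, since all of them are missing in the last of these rounds. So each copy has delays of at most $2\sigma$ on its own clock. There are $O(\log T)$ classes with $2^k\le T$, and the others contain at most $\sigma$ rounds in total.
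\end{proof}

\section{Conclusions}\label{sec:conclusions}

Without delays, minimizing regret is an optimal way to secure the value of an unknown zero-sum game in the worst case. With delays the two goals separate. For bounded delays, the price of delay is $d\sqrt K$ for the value, compared with $\sqrt{dT}$ for the regret. For linear delays the goals conflict, since the value can still be secured, but not by any algorithm with no weighted-regret.

Our guarantees concern the cost, and we do not claim that the strategies converge to an equilibrium. Three quantitative questions remain open. The first is whether $\tilde O(\sqrt{KT}+\sigma\sqrt K)$ plus a polynomial in $K$ is achievable when the delays are not announced. The second is the correct size of this polynomial. The third is whether the rate of Algorithm~\ref{alg:tested}, which uses a continuum of tests, can be achieved in polynomial time.

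\appendix

\section{Proof of Lemma \ref{lem:tested}: Slack of Tested Exponential Weights}\label{app:tested}

We analyze one copy. Let $\zeta_j(u)=\sum_{t\in I_j}\ip{\xi_t}u$ be the noise in $S_j(u)$, and let $Z_j=\E_\mu\{W_j\}$. Note that $S_j(p_j)=\sum_{t\in I_j}(l_t(a_t)-c)$ is exactly the player's excess cost in batch $j$.

\subsection{Concentration}

We claim that with probability at least $1-T^{-2}/2$, for all complete batches $j'\le j$ and all $u,z\in\Delta^K$,
\begin{align}
|\zeta_j(u)|&\le r\beta_j(u),\label{eq:E1}\\
\sum_{k\le j}\big(\zeta_k(u)-\epsilon\beta_k(u)\big)&\le L\sqrt{KT},\label{eq:E2}\\
\sum_{k=j'}^j\Big(\sum_{t\in I_k}w_t(z)\ip{\xi_t}u-\frac d{4h}\beta_k(u)\Big)&\le5hK^2L.\label{eq:E3}
\end{align}
Since $\zeta_j$ and $\beta_j$ are affine, it suffices to consider the vertices $u=e_i$.

Condition on the start of batch $j$ and write $p=p_j(i)$. Bernstein's inequality for martingales \citep{freedman} gives, with probability at least $1-2e^{-L}$,
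\[
|\zeta_j(e_i)|\le\sqrt{\frac{2Ld}p}+\frac{2L}{3p}\underset{(a)}{\le}\Big(\sqrt{\frac L2}+\frac{2L}3\Big)\sqrt{Kd}\Big(1+\frac1{Kp}\Big)\le r\beta_j(e_i),
\]
where (a) uses the inequality of arithmetic and geometric means and $d\ge K$. So \eqref{eq:E1} fails with probability at most $2T^{-18}$.

Next, let $w_t\in[0,1]$ be determined by the rounds before $t$, and let $0<\lambda\le1$. Since $\xi_t(i)\le1$ and $e^s\le1+s+s^2$ for $s\le1$, the conditional expectation of $e^{\lambda w_t\xi_t(i)}$ in batch $k$ is at most $e^{\lambda^2/p_k(i)}$. Also, $1/p_k(i)\le K\beta_k(e_i)$. By Markov's inequality, with probability at least $1-e^{-a}$,
\begin{equation}\label{eq:mgf}
\sum_{k=j'}^j\Big(\sum_{t\in I_k}w_t\xi_t(i)-\lambda Kd\,\beta_k(e_i)\Big)\le\frac a\lambda.
\end{equation}
Taking $w_t=1$, $\lambda=1/\sqrt{KT}$ and $a=L$ shows that \eqref{eq:E2} fails with probability at most $T^{-18}$.

For \eqref{eq:E3}, take $w_t=w_t(z)$, $\lambda=1/(4hK)$ and $a=KL$. Let $z$ range over the at most $T^{15K}$ points of $\Delta^K$ whose coordinates are multiples of $T^{-14}$. A union bound over $z,j',j,i$ gives a failure probability of at most $T^{15K+3-20K}\le T^{-7}$. Moreover, except with probability $T^{-4}$, every row that was played had probability at least $T^{-6}$ when it was played. In that case $|\xi_t(i)|\le T^6$ and $|w_t(z)-w_t(z')|\le T^7\|z-z'\|_\infty$. Rounding an arbitrary $z$ to the grid then changes the left side of \eqref{eq:mgf} by at most $1$. Since $4hK^2L+1\le5hK^2L$, this proves \eqref{eq:E3}.

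The failure probabilities sum to at most $T^{-2}/2$. The rest of the proof is deterministic and assumes \eqref{eq:E1}--\eqref{eq:E3}.

\subsection{The Weight of the Safe Actions}

Let $u\in Q$, so that $y_t(u)\le\ip{\xi_t}u$ for all $t$. Unrolling its recursion, $N_{j+1}(z,u)$ is the maximum of $0$ and of the sums of its increments over the batches $j',\dots,j$, for $j'\le j$. Since $w_t(z)\ge0$, \eqref{eq:E3} and \eqref{eq:param} give
\[
N_{j+1}(z,u)\le4h\eta^2\cdot5hK^2L\le1
\]
for all $z$. Hence $Q\subset P_j$ for all $j$.

For $b\ge0$, the map $s\mapsto s+(|s|-b)_+$ is non-decreasing, and it equals $s$ when $|s|\le b$. We have $S_j(u)\le\zeta_j(u)$, so \eqref{eq:E1} gives $f_j(u)\le\eta_0(\zeta_j(u)-\epsilon\beta_j(u))$. With \eqref{eq:E2} and \eqref{eq:volume}, for every $n$,
\begin{equation}\label{eq:lowerZ}
\log Z_{n+1}\ge-KL-\eta L\sqrt{KT}-1.
\end{equation}

\subsection{The Effect of One Batch}

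Let $b=2L\eta\epsilon+2L^2\eta^2d$. We prove that
\begin{equation}\label{eq:step}
\log\frac{Z_{j+1}}{Z_j}\le-\eta S_j(p_j)+b+O(T^{-2}).
\end{equation}
We drop the index $j$ from $S_j,\beta_j,p_j$ and $\nu_j$. Let $\phi=W_{j+1}/W_j$ on $P_j$, so that $Z_{j+1}/Z_j=\E_\nu\{\phi\}$.

\paragraph{Comparison with a regular measure.} Each $N_k(z,\cdot)$ is a maximum of affine functions, so $P_j$ is convex. Each $f_k$ is convex. Hence the probability measure $\pi$ proportional to $e^{N_j(u,u)}W_j(u)\mu$ is regular. Since $0\le N_j(u,u)\le1$ on $P_j$, the density of $\nu$ with respect to $\pi$ lies in $[1/e,e]$. In particular, the mean $x$ of $\pi$ satisfies $x\le ep$ coordinatewise. Lemma~\ref{lem:regular} and \eqref{eq:E1} give
\begin{equation}\label{eq:norms}
\|u(i)\|_\pi\le4p(i),\qquad\|\beta\|_\pi\le6,\qquad\|S-S(x)\|_\pi\le\frac d{\sqrt K}+6r\le\frac1{8L\eta}.
\end{equation}
The third bound uses $S(u)=\ip{\sum_{t\in I_j}l_t}u-cd+\zeta_j(u)$ and \eqref{eq:param}.

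Define the typical set
\[
A=\Big\{u\in P_j\ \Big|\ u(i)\le Lp(i)\text{ for all }i,\ |S(u)-S(x)|\le\frac1{8\eta}\Big\}.
\]
By \eqref{eq:norms} and Lemma~\ref{lem:regular}, $\pi(A^c)\le(K+1)e^{1-L/4}=O(T^{-4})$. Let $m$ be the point closest to zero in the interval $[S(x)-\frac1{8\eta},S(x)+\frac1{8\eta}]$, and let $Y(u)=\eta(S(u)-m)$. On $A$ we have
\begin{equation}\label{eq:typical}
|Y|\le\min\{\eta|S|,\tfrac14\},\qquad|y_t|\le L,\qquad\beta\le2L,\qquad r\beta\le\frac h2.
\end{equation}

\paragraph{Typical actions.} Write $\int_0^s\chi=\frac s2+\psi(s)$. Then $\psi\ge0$, and $\psi(s)=s^2/(4h)$ for $|s|\le h$. The function $\chi$ is $\frac1{2h}$-Lipschitz. Applying Taylor's inequality along the partial sums of $y_t(u)$ in the batch gives
\[
\frac{S(u)}2+\psi(S(u))\le\sum_{t\in I_j}w_t(u)y_t(u)+\frac1{4h}\sum_{t\in I_j}y_t(u)^2.
\]
Therefore
\[
N_{j+1}(u,u)-N_j(u,u)\ge2h\eta^2S+4h\eta^2\psi(S)-\eta^2\sum_{t\in I_j}y_t^2-\eta^2d\beta.
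\]
We add $f_j$ and use $\eta_0+2h\eta^2=\eta$ and \eqref{eq:typical}. On $A$ this gives
\[
-\log\phi\ge\eta S+\frac\eta2\Big(|S|-\frac h2\Big)_++4h\eta^2\psi(S)-b\underset{(a)}{\ge}\eta S+Y^2-b.
\]
To see (a), note that if $|S|\le h$ then $4h\eta^2\psi(S)=\eta^2S^2\ge Y^2$. If $|S|>h$, then the second term is at least $\eta|S|/4\ge Y^2$. Since $e^{-Y-Y^2}\le1-Y$ for $|Y|\le\frac14$, we obtain
\begin{equation}\label{eq:onA}
e^{\eta m-b}\phi\le1-Y\quad\text{on }A.
\end{equation}

\paragraph{Atypical actions.} Everywhere on $P_j$ we have $N_{j+1}(u,u)-N_j(u,u)\ge-1$. Since $\epsilon\le r$ and $\eta/2\le\eta_0\le\eta$, we also have
\[
f_j\ge\eta_0(S+|S|)-2\eta r\beta\ge\eta S-2\eta r\beta.
\]
Hence $e^{\eta m-b}\phi\le e^{1+|Y|+2\eta r\beta}$. Together with \eqref{eq:onA}, on all of $P_j$,
\begin{equation}\label{eq:all}
e^{\eta m-b}\phi\le1-Y+4\cdot1_{A^c}\,e^{|Y|+2\eta r\beta}.
\end{equation}
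By \eqref{eq:norms}, $\|Y\|_\pi\le\frac1{8L}+\frac18\le\frac17$ and $\|\eta r\beta\|_\pi\le\frac1{8L}$. The tail bound in Lemma~\ref{lem:regular} then bounds $\E_\pi\{e^{4|Y|}\}$ and $\E_\pi\{e^{8\eta r\beta}\}$ by absolute constants. By H\"older's inequality, the last term of \eqref{eq:all} has expectation $O(\sqrt{\pi(A^c)})=O(T^{-2})$ under $\pi$, and hence under $\nu$. Since $Y$ is affine and $p$ is the mean of $\nu$,
\[
\E_\nu\{\phi\}\le e^{b-\eta m}\big(1-\eta(S(p)-m)+O(T^{-2})\big)\le\exp\big(b-\eta S(p)+O(T^{-2})\big),
\]
which is \eqref{eq:step}.

\subsection{Concluding the Proof}

Sum \eqref{eq:step} over the first $n\le T/d$ batches, and use $Z_1=1$ and \eqref{eq:lowerZ}:
\[
\sum_{j\le n}S_j(p_j)\le\frac{KL+O(1)}\eta+3L\sqrt{KT}+2L^2\eta T.
\]
By \eqref{eq:param}, the right side is $O(L^{3/2}\sqrt{KT}+L^2d\sqrt K+L^{7/2}K^{5/2}\sqrt d)$. With probability at least $1-T^{-2}$ this holds for both copies and all $n$. An unfinished batch adds at most $d$. \qed

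\section{Proof of Proposition \ref{prop:extra}}\label{app:extra}

We repeat the Hadamard construction of Proposition~\ref{prop:lower} several times. The minimax strategy is kept safe by rows that are hidden among decoys. We use costs in $[-2,2]$, which changes the value-regret by a factor of $4$. Let $m\ge4$ be a power of two, and set
\[
k=2m^9,\qquad K=4k,\qquad d=km,\qquad T=kmd,\qquad\alpha=\frac1{\sqrt{2km}}=\frac1{2m^5},\qquad\varepsilon=m^2\alpha.
\]

\subsection{The Game}

There are $2k$ main rows $(a,\pm)$, and $m$ pools that each consist of $k/m$ pairs of rows. Time is divided into $m$ passes, each with $k$ blocks of $d$ rounds. Block $(i,j)$ is block $j$ of pass $i$. Draw independent uniform signs $s_{ij}$, and let
\[
P_{ij}=\sum_{i'<i}s_{i'j},\qquad F_{ij}=\sum_{i'>i}s_{i'j},\qquad Z_j=\sum_is_{ij}.
\]
Draw a special pair $g_i$ uniformly from each pool $i$. For a pair $g$ in pool $i$, let $F^g_{ij}=F_{ij}$ if $g=g_i$, and let $F^g_{ij}$ be an independent copy of $F_{ij}$ otherwise.

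In each round of block $(i,j)$, the opponent draws a fresh $\omega$ uniformly from $[-1,1]$. Every row then costs $\frac\alpha2s_{ij}P_{ij}$ plus an individual part. This part is
\begin{itemize}
\item $\pm s_{ij}H_{ja}$ for the main row $(a,\pm)$, where $H$ is a $k\times k$ Hadamard matrix;
\item $m\alpha s_{ij}F^g_{ij}\pm\omega$ for the two rows of a pair $g$ in pool $i$;
\item $0$ for the rows of the other pools.
\end{itemize}
There is one exception. Index $j$ becomes \emph{exposed} if, in block $(i,j)$, the player plays a row of $g_i$ and its individual part falls outside $[-1+\varepsilon,1-\varepsilon]$. In all later passes, the opponent then uses the constant column $-\alpha/2$ in block $j$. Given the signs, the special pairs and the copies, the game is the compact set of all the columns described here.

\subsection{The Value}

We have $\E\{Z_j^2\}=m$, and the variance of $Z_j^2$ is at most $2m^2$. By Chebyshev's inequality, $\|Z\|_2\le1/\alpha$ with probability at least $1-2/k$. In that case $z=-\alpha H^\top Z/k$ satisfies $\|z\|_1\le1$ and $Hz=-\alpha Z$. Put mass $\frac12$ on the mixture of main rows that represents $z$, as in Proposition~\ref{prop:lower}, and mass $\frac1{4m}$ on each row of each special pair. In every non-constant column of block $(i,j)$ this mixed action costs
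\[
\frac\alpha2s_{ij}(P_{ij}-Z_j+F_{ij})=-\frac\alpha2.
\]
So $v\le-\alpha/2$ in this case, and $v\le2$ always. Hence $\E\{v\}\le-\alpha/2+6/k\le-3\alpha/8$.

\subsection{The Cost of the Player}

We give the player extra information. At the end of each block she receives all its costs and its sign, and at the end of pass $i$ she receives $g_i$. She still receives nothing from a block while it is being played.

Since $|m\alpha F_{ij}|\le\varepsilon$, the individual part of a special row has density $\frac12$ on $[-1+\varepsilon,1-\varepsilon]$, whatever $F_{ij}$ is. So the likelihood of the history before pass $i$ does not depend on the signs $s_{i'j}$ with $i'\ge i$ and $j$ unexposed. Given this history, these signs are therefore independent and uniform. This has two consequences.

First, at the start of a block $(i,j)$ with $j$ unexposed, $s_{ij}$ is uniform and independent of the history and of all the $F^g_{ij}$. Every row thus has conditional expected cost zero in this block.

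Second, for unexposed $j$ the variables $F^g_{ij}$ have the same joint law for every choice of $g_i$. So $g_i$ is independent of the player's actions throughout pass $i$, and she plays this pair at most $dm/k=m^2$ times per block in expectation. Each such play exposes the index with probability $\varepsilon$. Over all $m$ passes, a given index is exposed with probability at most $m^3\varepsilon=\frac12$.

Consequently, her expected total cost is at least $-T\alpha/4$, and $\E\{V(T)\}\ge T\alpha/8$. This is an average over games, so it holds for some fixed game. Finally,
\[
T\alpha=\frac{(km)^{3/2}}{\sqrt2},\qquad\sqrt{KT}+d\sqrt K=4k^{3/2}m.
\]
The ratio of these two quantities is of order $\sqrt m=\Theta(K^{1/18})$, and $Kd\le T\le K^3$. \qed

\end{document}
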